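# A Subgaussian Threshold for Statistical Query Algorithms with Huber Contamination: Mean Estimation and Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Huber contamination at rate $\epsilon$, isotropic Gaussian mean estimation and linear regression can be solved with optimal error $O(\epsilon)$ in almost-linear time [DKPP23]. We determine how far the tail and covariance assumptions can be relaxed for statistical query (SQ) algorithms.

Suppose that the unknown inlier distribution has marginals of $L^p$ norm at most $K(p)\sqrt p$ for all $p\ge2$, where $K$ is finite and nondecreasing, and that its second-moment matrix is within $\eta\le\epsilon^{1-o(1)}$ of the identity. For mean estimation we assume central symmetry, and for regression we assume standard Gaussian noise. In both problems a warm start of accuracy $O(\sqrt\epsilon)$ is given. The information-theoretic error is then $\Theta(\epsilon)$. We prove that the best error of an SQ algorithm of complexity $\mathrm{poly}(d/\epsilon)$ is
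$$\Theta\Big(\epsilon\cdot\inf_{p\ge2}K(p)\,\epsilon^{-1/p}+\sqrt{\epsilon\eta}\Big).$$
Among these classes, error $O(\epsilon)$ is therefore efficiently attainable exactly when the tails are subgaussian and $\eta=O(\epsilon)$. For subexponential inliers with covariance exactly $I$, the rate is $\epsilon\sqrt{\log(1/\epsilon)}$, and beating it by a large constant factor requires SQ complexity $d^{\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))}$. The matching upper bound is attained with $\tilde O(d/\epsilon^2)$ samples in almost-linear time.

## 1 Introduction

A robust estimator must tolerate a small fraction of data that does not follow the model. In high dimensions, the accuracy that can be reached efficiently depends on how that fraction is produced and on what is known about the rest. We work in the classical model of Huber [Hub64], where outliers are added and no inliers are deleted.

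**Definition 1.1 (Huber Contamination).** A distribution $P$ is an *$\epsilon$-corruption* of $G$ if $P=(1-\epsilon)G+\epsilon B$ for some distribution $B$. Equivalently, $P\ge(1-\epsilon)G$ as measures.

For $G=\mathcal N(\mu,I)$, the optimal error $O(\epsilon)$ is attainable in polynomial time [DKKLMS18]. Diakonikolas, Kane, Pensia and Pittas [DKPP23] attained it in almost-linear time with $\tilde O(d/\epsilon^2)$ samples, and did the same for Gaussian linear regression. Their Remark 2.2 extends the mean estimator to isotropic symmetric subgaussian distributions that have constant density near the median and satisfy the Hanson–Wright inequality.

Some assumption such as symmetry is needed for statistical reasons. Light tails and known covariance are not: in exponential time, the center of any symmetric distribution with bounded covariance can be found to error $O(\epsilon)$. This leads to our first question.

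> *Are subgaussian tails and known covariance necessary for reaching error $O(\epsilon)$ efficiently? If so, what does it cost to relax them?*

In regression, Gaussian noise already supplies the symmetry. The reduction in [DKPP23] conditions on the response and uses the Gaussian law of the covariates. It is therefore natural to ask:

> *For which covariate tails can linear regression be solved efficiently with error $O(\epsilon)$?*

We answer both questions for SQ algorithms and for classes defined by moment bounds on marginals.

**Definition 1.2 (Tail Classes).** A *tail profile* is a nondecreasing function $K:[2,\infty)\to[1,\infty)$. For $\eta\in[0,0.01]$, the class $\mathcal D(K,\eta)$ consists of the random vectors $Z\in\mathbb R^d$ such that
$$\|\mathbf E ZZ^\top-I\|_{\rm op}\le\eta,\qquad (\mathbf E|v^\top Z|^p)^{1/p}\le K(p)\sqrt p\quad\text{for all unit }v\text{ and all }p\ge2 .$$

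Bounded profiles describe subgaussian tails. The profile $K(p)=Cp^{1/\alpha-1/2}$, with $0<\alpha\le2$, describes tails $\exp(-\Omega(t^\alpha))$.

**Definition 1.3 (The Two Problems).** Let $Z\in\mathcal D(K,\eta)$ have an unknown law.

- In *mean estimation*, $Z$ and $-Z$ have the same law, and an inlier is $X=\theta+Z$.
- In *linear regression*, an inlier is $(X,y)$ with $X=Z$ and $y=\theta^\top X+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $X$.

Given $\epsilon,K,\eta$ and access to an $\epsilon$-corruption $P$ of the inlier law, the goal is to estimate $\theta$ in Euclidean norm.

An *SQ algorithm* [Kea98] accesses $P$ by adaptively choosing functions $q$ with values in $[-1,1]$. For each one it receives an arbitrary number within a *tolerance* $\tau$ of $\mathbf E_P\,q$. Answering such a query by sampling takes about $1/\tau^2$ samples. We call the algorithm *efficient* if its number of queries and $1/\tau$ are at most $(d/\epsilon)^a$, with $a$ independent of $d$ and $\epsilon$.

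### 1.1 Our Results

Throughout, $L=\ln(1/\epsilon)$, and
$$\rho_K=\inf_{p\ge2}K(p)\,\epsilon^{-1/p},\qquad \rho=\max\big\{\rho_K,\ \sqrt{\eta/\epsilon}\big\}\ge1 .$$

**Lower Bound.** Our main result is the following.

**Theorem 1.4 (SQ Lower Bound).** *Let $\epsilon$ be below a sufficiently small absolute constant, and suppose that $\rho\le\epsilon^{-1/100}$. Let $m$ be the largest even integer not exceeding $L/(10\ln(3\rho L^2))$, and let $d\ge(\rho L)^{48}$. For either problem of Definition 1.3, consider an SQ algorithm that has error at most $\epsilon\rho/20000$ with probability $2/3$ on all instances with $\|\theta\|\le\sqrt\epsilon$. Then it makes more than $e^{\sqrt d/10}$ queries, or a query of tolerance less than $d^{-m/16}$.*

The theorem covers $\eta=0$, where the inlier covariance is exactly $I$. In the hard instances, every marginal of $Z$ is symmetric and has constant density near its median.

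**Matching Algorithm.** Multi-directional filtering, with suitably chosen parameters, reaches the same rate.

**Theorem 1.5 (Almost-Linear Time Algorithm).** *Fix $\kappa\ge1$ and $c\in(0,1)$, and let $\epsilon$ be sufficiently small in terms of them. Suppose that $K(4)\le\kappa$ and $\|\theta\|\le\kappa\sqrt\epsilon$. For either problem, there is an algorithm that draws $n=(d/\epsilon^2)\,\mathrm{polylog}(d/\epsilon)$ samples, runs in time $(nd+\epsilon^{-2-c})\,\mathrm{polylog}(d/\epsilon)$, and has error $O_{\kappa,c}(\epsilon\rho)$ with probability $0.9$. An efficient SQ algorithm achieves the same error.*

For mean estimation from samples, the bound on $\|\theta\|$ can be arranged by recentering at the nearly-linear time estimate of [DHL19]. For regression we keep it as an assumption. The corresponding assumption in [DKPP23] is the stronger $\|\theta\|=O(\epsilon L)$, although that paper also allows an unknown noise variance.

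**Corollary 1.6 (Optimal Efficient Error).** *Fix a tail profile $K$, let $\eta=\eta(\epsilon)\le\epsilon^{1-o(1)}$, and assume $\|\theta\|\le\sqrt\epsilon$. For either problem, as $\epsilon\to0$, the best dimension-independent error of an efficient SQ algorithm is $\Theta_K(\epsilon\rho_K+\sqrt{\epsilon\eta})$. This is $O(\epsilon)$ if and only if $K$ is bounded and $\eta=O(\epsilon)$.*

| Inlier class | Information-theoretic error | Best efficient SQ error |
|---|---|---|
| subgaussian, $\eta=0$ | $\epsilon$ | $\epsilon$ |
| subexponential, $\eta=0$ | $\epsilon$ | $\epsilon\sqrt L$ |
| tails $e^{-\Omega(t^\alpha)}$, $0<\alpha\le2$, $\eta=0$ | $\epsilon$ | $\epsilon L^{1/\alpha-1/2}$ |
| subgaussian, $\epsilon\le\eta\le\epsilon^{1-o(1)}$ | $\epsilon$ | $\sqrt{\epsilon\eta}$ |

These rates are worst-case over a tail class, and structured subclasses can be easier. Since $d$ may be arbitrarily large, Theorem 1.4 rules out error $O(\epsilon)$ for the subexponential class even at SQ complexity $F(\epsilon)\,d^{O(1)}$, for any function $F$. Isotropic log-concave distributions are subexponential, yet they escape this barrier.

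**Corollary 1.7 (Log-Concave Inliers).** *In either problem, suppose that $Z$ is isotropic and log-concave, $\|\theta\|=O(\sqrt\epsilon)$, and $\epsilon$ is sufficiently small. Then error $O(\epsilon)$ is attainable with probability $0.9$ from $n=\tilde O(d/\epsilon^2)$ samples in time $(nd+e^{O(L^2)})\,\mathrm{polylog}(d/\epsilon)$.*

### 1.2 Our Techniques

We use the hidden-direction framework of [DKS17]: the data differ from a reference distribution only along an unknown direction $v$, and many moments along $v$ are matched.

To shift the estimate by $\epsilon\rho$, we place outliers of mass about $\epsilon$ at distance about $\rho$ along $v$. Their even moments can be cancelled by a symmetric perturbation of the inliers. Their higher odd moments cannot, so these must vanish on their own. We arrange this by Lagrange interpolation at the nodes $\pm\rho i^2$. With quadratically spaced nodes the weights decay geometrically. The outliers then add only $O(\epsilon\rho^2)$ to the variance, *however many moments are matched*. This is why the final bound is tight up to a constant.

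The perturbed inliers lack $O(\epsilon\rho^2)$ of variance along $v$, so they are not isotropic. To repair this without revealing $v$, we add a wide spherical cloud $\mathcal N(0,\rho^2I)$ of mass $\epsilon/2$ to the observed data. We then *designate* as inliers a part of this cloud that is elongated along $v$. The observed cloud does not depend on $v$, so the designation is invisible. The tail profile permits such a cloud when $\epsilon\rho^p\le K(p)^p$ for every $p$, which gives the formula for $\rho_K$.

Regression has a further obstacle. Given $y$, the outliers must cancel a shift proportional to $y$, which is unbounded. Their even moments must nevertheless be independent of $y$, because only the marginal law of $X$ can be perturbed. We solve this with one extra interpolation node that moves toward the origin as $|y|$ grows. A single construction then serves both problems.

For the algorithm, a net argument shows that a $k$-dimensional projection of $Z$ has $L^p$ norm $O(K(p)\sqrt p)$ whenever $k\le p$. Filtering in $k=\Theta(p)$ directions at once therefore saves a factor $\sqrt p$ per direction. Theorem 1.4 shows that efficient SQ algorithms can save nothing more.

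### 1.3 Related Work

**Algorithms.** Multi-directional filtering followed by a low-dimensional search is due to [DKKLMS18]. That paper also remarks that its arguments extend to symmetric isotropic subgaussian distributions that are smooth near the mean, so the subgaussian case of our mean estimator is anticipated there and in [DKPP23]. Upper tail bounds for quadratic forms of general subgaussian vectors appear in [HKZ12]. Our fast filter adapts the potential argument of [DKPP22, DKPP23], and filtering covariates before regression follows [PJL20].

For isotropic inliers with general tails, stability-based mean estimators have error $O(K(p)\sqrt p\,\epsilon^{1-1/p})$ without using symmetry [DKP20]. This is $\epsilon L^{1/\alpha}$ in the third row of the table. Efficient estimators for symmetric product and elliptical distributions are given in [NST23].

**Lower Bounds.** The superpolynomial SQ lower bound of [DKS17] for identity-covariance Gaussians requires deleting inliers. Those of [DKP26, VPHK26] concern missing data. Under Huber contamination, [DKS19, ABCS26] give quadratic sample barriers for regression with unknown covariance. We follow [DKS19] in matching moments conditionally on $y$. The lower bound of [DGKPX26] concerns error $o(\epsilon)$ when only responses are corrupted.

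The closest construction we know is that of [DKKPP22] for inliers with bounded moments, where a perturbation of the inliers absorbs the moments of the outliers. Those inliers are not required to be symmetric or isotropic. Meeting both requirements, at the exact rate for every tail profile, is the main work here.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_V$ for the orthogonal projection onto $V$, and $a_+=\max(a,0)$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma_d$, with $\gamma=\gamma_1$ and $g\sim\gamma$. We write $a\lesssim b$ for $a=O(b)$. Throughout, $\epsilon$ is sufficiently small.

### 2.1 Hermite Polynomials

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials.

**Fact 2.1** (standard; see [O'D14]).

1. $\mathbf E\,h_j(g+t)=t^j/\sqrt{j!}$.
2. $h_j(x+t)=\sum_{l=0}^j\sqrt{j!/(j-l)!}\,\frac{t^l}{l!}\,h_{j-l}(x)$. Hence $\|h_j(\cdot+t)-h_j\|_{L^2(\gamma)}\le e^{|t|\sqrt j}-1$.
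3. For unit vectors $u,v$ and $x\sim\gamma_d$, $\mathbf E\,h_i(u^\top x)h_j(v^\top x)=\mathbb 1(i=j)\,(u^\top v)^j$.
4. (Hypercontractivity.) $\mathbf E|g|^p\le(p-1)^{p/2}\le e^{-1/2}p^{p/2}$ for $p\ge2$. Every polynomial $q$ of degree at most $m$ satisfies $\|q\|_{L^2(\gamma)}\le3^m\|q\|_{L^1(\gamma)}$.

The next lemma is the usual duality argument for moment matching (cf. [DK23]).

**Lemma 2.2.** *There are functions $F_1,\dots,F_m:\mathbb R\to[-3^m,3^m]$ with $\mathbf E\,F_j(g)h_l(g)=\mathbb 1(j=l)$ for $0\le l\le m$, such that $F_j$ is even when $j$ is even.*

*Proof.* On polynomials of degree at most $m$, the functional $q\mapsto\mathbf E\,q(g)h_j(g)$ is bounded by $3^m\|q\|_{L^1(\gamma)}$. Extend it to $L^1(\gamma)$ by Hahn–Banach, and let $F_j$ represent the extension. For even $j$, replace $F_j$ by its even part. ∎

### 2.2 Goodness Condition

The algorithm uses the following variant of the goodness conditions in [DKKLMS18, DKPP23].

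**Definition 2.3.** For $r\ge1$ and an integer $k\ge1$, a random vector $X$ is *$(\epsilon,r,k)$-good* if

- (a) $\|\mathbf EXX^\top-I\|_{\rm op}\le\epsilon r^2$, and
- (b) $\mathbf E(\|\Pi X\|^2-kr^2)_+\le\epsilon r^2$ for every orthogonal projection $\Pi$ of rank at most $k$.

Goodness is preserved by increasing $r$ and by passing to the projection on a subspace. Let $\mathcal W_k=\{W:0\preceq W\preceq I/k,\ \mathrm{tr}\,W=1\}$.

**Lemma 2.4.** *Let $X\in\mathbb R^d$ be $(\epsilon,r,k)$-good, with $k\le d$.*

1. *For $W\in\mathcal W_k$, $\mathbf E(X^\top WX-r^2)_+\le\epsilon r^2/k$.*
2. *If $0\le w\le1$ and $\mathbf E(1-w)\le a\epsilon/k$, then $\mathbf E[(1-w)XX^\top]\preceq(a+1)\epsilon r^2I$.*
3. *The truncation $\tilde X=X\,\mathbb 1(\|X\|^2\le2dr^2)$ is $(\epsilon,2r,k)$-good. Moreover, $\|\mathbf E\,\psi(X-\tilde X)\|\lesssim\epsilon r$ for every random variable $\psi$ with $|\psi|\le2$.*

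*Proof.* The set $\mathcal W_k$ is the convex hull of the matrices $\Pi/k$ with $\Pi$ a projection of rank $k$. Thus (1) follows from (b) by convexity. For (2), take a unit vector $v$ and use $(v^\top X)^2\le kr^2+((v^\top X)^2-kr^2)_+$.

For (3), part (1) with $W=I/d$ gives $\Pr(\|X\|^2>2dr^2)\le\epsilon/k$. By (2), truncation changes the second-moment matrix by at most $2\epsilon r^2$. It cannot increase the left side of (b). The last claim follows by Cauchy–Schwarz. ∎

### 2.3 Linear Algebra and Concentration Facts

**Fact 2.5.** Let $0\preceq\mathbf B'\preceq\mathbf B$, let $j\ge1$ be an integer, and let $u$ be a unit vector.

1. [JLT20] $\mathrm{tr}\,\mathbf B'^{\,j+1}\le\mathrm{tr}(\mathbf B^j\mathbf B')$.
2. (Pinching [Bha97].) With $\Pi=I-uu^\top$, we have $\mathrm{tr}(\Pi\mathbf B\Pi)^j+(u^\top\mathbf Bu)^j\le\mathrm{tr}\,\mathbf B^j$.

**Fact 2.6** [Pao06]. An isotropic log-concave vector $Y\in\mathbb R^k$ satisfies $(\mathbf E\|Y\|^p)^{1/p}\lesssim\sqrt k+p$ for all $p\ge1$.

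## 3 SQ Lower Bound for Mean Estimation and Linear Regression

This section proves Theorem 1.4. Set
$$T=\rho m^2,\qquad\Gamma=(3T)^m,\qquad b=\epsilon/5000,\qquad\delta=b\rho .$$
The hypotheses give $2\le m\le L$ and $\Gamma\le\epsilon^{-1/10}$. Also $\delta\le\epsilon\Gamma$.

To treat both problems together, we give every point in mean estimation the dummy label $y=1$. Let $\mathcal Y$ be the point mass at $1$ for mean estimation, and $\mathcal N(0,1)$ for regression.

### 3.1 Placing the Outliers

We first construct positive measures whose first moment is arbitrary and whose next $m-1$ moments are fixed. The bounds on the mass and on $c_2$ do not depend on $m$.

**Lemma 3.1.** *Let $m\ge2$ be even. There are numbers $c_2,\dots,c_m$, with $0\le c_j\le8m^{2(j-2)}$ and $c_j=0$ for odd $j$, and finitely supported positive measures $\nu_y$ on $[-m^2,m^2]$, measurable in $y\in\mathbb R$, such that*
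$$\nu_y(\mathbb R)\le24(1+y^2),\qquad\int t\,d\nu_y(t)=-y,\qquad\int t^j\,d\nu_y(t)=c_j\quad(2\le j\le m).$$

*Proof.* Take the $m$ nodes $x_{\pm i}=\pm i^2$ for $1\le i\le m/2$. Let $\ell_i$ be their Lagrange basis polynomials, of degree $m-1$. For $|t|\le1/2$ and $1\le i\le m/2$, with products over $l\in\{1,\dots,m/2\}\setminus\{i\}$,
$$|\ell_{\pm i}(t)|=\frac{|t\pm i^2|}{2i^2}\prod_l\frac{l^4-t^2}{|l^4-i^4|}\le\prod_l\frac{l^2}{|l^2-i^2|}\cdot\prod_l\frac{l^2}{l^2+i^2}.$$
The first product on the right equals
$$\frac{2\,((m/2)!)^2}{(m/2-i)!\,(m/2+i)!}\le2 .$$
In the second, every factor is at most $1$, and each of the $i-1$ factors with $l<i$ is at most $1/2$. Hence
$$|\ell_i(t)|\le4\cdot2^{-|i|}\qquad\text{for all signed indices }i\text{ and all }|t|\le1/2.\tag{1}$$

Interpolation also gives two identities:
$$\sum_i\ell_i(t)\,x_i^{j-2}=t^{j-2}\quad(2\le j\le m),\qquad 1-t\sum_i\frac{\ell_i(t)}{x_i}=\prod_{l=1}^{m/2}\Big(1-\frac{t^2}{l^4}\Big)=:\Psi(t).\tag{2}$$
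For the second, both sides have degree at most $m$, vanish at all $m$ nodes, and equal $1$ at $t=0$. For $|t|\le1/2$ we have $\Psi(t)\ge1-\frac14\sum_ll^{-4}\ge\frac12$.

Given $y$, choose $t$ with $|t|=1/(2+2|y|)$ and $ty\le0$. Put $z=|ty|/\Psi(t)\in[0,1]$. Let $\nu_y$ have mass
$$\frac z{t^2}\ \text{ at }t,\qquad\qquad\frac{4\cdot2^{-|i|}-z\,\ell_i(t)}{x_i^2}\ \text{ at each }x_i .$$
By (1) these masses are nonnegative, and their sum is at most $4(1+|y|)^2+16\le24(1+y^2)$.

By (2) and the symmetry of the nodes, the first moment is $z\Psi(t)/t=-y$. For $2\le j\le m$ the terms containing $z$ cancel, and the $j$-th moment is $c_j=\sum_i4\cdot2^{-|i|}x_i^{j-2}$. These numbers have the stated properties. ∎

### 3.2 Matching Moments in the Hidden Direction

Define
$$f=-b\sum_{j=2}^m\frac{\rho^jc_j}{\sqrt{j!}}\,F_j .$$
This function is even and has mean zero under $\gamma$. It satisfies $\|f\|_\infty\le16b\Gamma\le\epsilon\Gamma\le\epsilon^{0.9}$. Let $S$ be the symmetric distribution with density $1+f$ with respect to $\gamma$. Since $x^2=1+\sqrt2\,h_2(x)$, its variance is
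$$1-\lambda,\qquad\text{where }\lambda=b\rho^2c_2\in[0,8b\rho^2].\tag{3}$$

Draw $x\sim S$. Let $H$ be the law of $(x+\delta,1)$ for mean estimation, and of $(x,\delta x+\xi)$ for regression. We identify measures on pairs with their densities with respect to $\gamma\otimes\mathcal Y$, and write $\|\cdot\|_2$ for the corresponding $L^2$ norm.

**Lemma 3.2.** *There is a probability density $A\ge(1-\epsilon/2)H$ for which the numbers $a_j=\mathbf E_{y\sim\mathcal Y}\big(\mathbf E_g\,h_j(g)A(g,y)\big)^2$ satisfy*
$$a_1=\dots=a_m=0,\qquad a_j\le10\,T^{2j}\ \text{ for all }j,\qquad\sum_ja_j\le10\,e^{T^2}.$$

The idea is that the outliers of Lemma 3.1 cancel the first-order effects of both $f$ and $\delta$. The remaining error has size nearly $\epsilon^2$, so we can afford to remove it crudely.

*Proof.* **Main outliers.** Let $O(\cdot,y)$ be the density, with respect to $\gamma$, of the positive measure $b\int\mathcal N(\rho t,1)\,d\nu_y(t)$. By Fact 2.1(1) and Lemma 3.1, for $1\le j\le m$,
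$$\mathbf E_g\,h_j(g)O(g,y)=\frac{b\rho^j}{\sqrt{j!}}\int t^j\,d\nu_y=-\mathbf E_g\,h_j(g)\big(f(g)+\delta yg\big).$$
The $j$-th Hermite coefficient of $H+O$ is therefore
$$e_j(y)=\mathbf E_g\,h_j(g)\big(H(g,y)-1-f(g)-\delta yg\big).$$

**The residual is small.** We claim that
$$\Big(\mathbf E_y\sum_{j=1}^me_j(y)^2\Big)^{1/2}\le3m\,\epsilon^2\Gamma^2.\tag{4}$$
For mean estimation,
$$e_j=\mathbb 1(j\ge2)\,\frac{\delta^j}{\sqrt{j!}}+\mathbf E\,f(g)\big(h_j(g+\delta)-h_j(g)\big).$$
Fact 2.1(2) gives $|e_j|\le\delta^2+2\sqrt m\,\delta\|f\|_\infty$, which implies (4).

For regression, $H=(1+f)E$ with $E(x,y)=\exp(\delta xy-\delta^2x^2/2)$. Thus
$$H-1-f-\delta xy=(E-1-\delta xy)+f\,(E-1).$$
Gaussian integration gives
$$\|E-1\|_2^2=(1-2\delta^2)^{-1/2}-1\le2\delta^2,\qquad\|E-1-\delta xy\|_2^2=\|E-1\|_2^2-\delta^2\le2\delta^4 .$$
By Bessel's inequality, the left side of (4) is at most $\sqrt2(\delta^2+\delta\|f\|_\infty)$. This proves the claim.

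**Removing the residual.** Put
$$Q(x,y)=\sum_{j=1}^m\big(3^m|e_j(y)|-e_j(y)F_j(x)\big)\ge0 .$$
Its $j$-th Hermite coefficient is $-e_j(y)$ for $1\le j\le m$. By (4),
$$\|Q\|_2\le6\cdot3^mm^{3/2}\epsilon^2\Gamma^2\le6\epsilon^2\Gamma^3\le\epsilon/4 .$$
The total mass $N$ of $H+O+Q$ therefore satisfies $1\le N\le1+48b+\epsilon/4\le1+\epsilon/2$. Set $A=(H+O+Q)/N$. Then $A\ge(1-\epsilon/2)H$ and $a_1=\dots=a_m=0$.

**Higher coefficients.** In both problems $\|H+Q\|_2\le2$. For mean estimation this uses $H(x,1)=(1+f(x-\delta))e^{\delta x-\delta^2/2}$. For every $j$, the $j$-th coefficient of $O(\cdot,y)$ is at most $24b(1+y^2)T^j/\sqrt{j!}$ in absolute value, so its mean square is at most $T^{2j}/j!$. Hence $a_j\le8+2T^{2j}/j!$ and $\sum_ja_j\le8+2e^{T^2}$. ∎

For a unit vector $v\in\mathbb R^d$, let $A_v$, $H_v$ and $A_0$ be the distributions with densities $A(v^\top x,y)$, $H(v^\top x,y)$ and $\mathbf E_gA(g,y)$ with respect to $\gamma_d\otimes\mathcal Y$. Let $S_v$ be the distribution on $\mathbb R^d$ with density $1+f(v^\top x)$ with respect to $\gamma_d$.

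### 3.3 Restoring Isotropy

We now turn $A_v$ into a valid instance. For a distribution $D$ on pairs, write $D^{(s)}$ for its image under $(x,y)\mapsto(sx,y)$.

**Lemma 3.3.** *There are numbers $s\in[0.9,1]$, $\vartheta\in[0.9\delta,2\delta]$ and $\beta\in\{0,\epsilon/2\}$, and a distribution $N_*$, all independent of $v$, with the following property. For every unit vector $v$,*
$$P_v=(1-\beta)A_v^{(s)}+\beta N_*$$
*is an $\epsilon$-corruption of an inlier law from Definition 1.3 with parameter $\theta=\vartheta v$.*

*Proof.* **Case 1: $\rho=\sqrt{\eta/\epsilon}$.** Take $s=1$, $\beta=0$, $\vartheta=\delta$ and $Z\sim S_v$. The inlier law is $H_v$, and $A_v\ge(1-\epsilon)H_v$. By (3), $\|\mathbf EZZ^\top-I\|_{\rm op}=\lambda\le\eta$. For every unit vector $u$,
$$\mathbf E|u^\top Z|^p\le(1+\epsilon^{0.9})\,\mathbf E|g|^p\le p^{p/2}.$$
Thus $Z\in\mathcal D(K,\eta)$.

**Case 2: $\rho=\rho_K$.** Put
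$$\beta=\frac\epsilon2,\qquad\omega=\frac\epsilon{200},\qquad s^2=\frac{1-\omega\rho^2}{1-\omega},\qquad\sigma^2=\rho^2+\frac{(1-\omega)s^2\lambda}\omega .$$
Then $s\in[0.9,1]$, and (3) gives $\rho^2\le\sigma^2\le\frac43\rho^2$.

Let $U_v$ be the product distribution that is uniform on $[-\sqrt3\sigma,\sqrt3\sigma]\subseteq[-2\rho,2\rho]$ along $v$, and is $\mathcal N(0,\rho^2I)$ on $v^\perp$. With probability $1-\omega$, let $Z$ be $s$ times a sample of $S_v$. With probability $\omega$, draw $Z$ from $U_v$. This vector is symmetric.

*Covariance.* The variance in every direction of $v^\perp$ is $(1-\omega)s^2+\omega\rho^2=1$. The variance along $v$ is $(1-\omega)s^2(1-\lambda)+\omega\sigma^2=1$. Cross terms vanish, so $\mathbf EZZ^\top=I$.

*Tails.* The uniform density above is at most $1/(2\sqrt3\rho)$. This is at most $6$ times the density of $\mathcal N(0,\rho^2)$ on $[-2\rho,2\rho]$, and at most $66$ times that density on $[-3\rho,3\rho]$. In particular, the law of $Z$ is at most
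$$(1+\epsilon^{0.9})\,\mathcal N(0,s^2I)+\tfrac\epsilon2\,\mathcal N(0,\rho^2I).$$
The definition of $\rho_K$ gives $\epsilon\rho^p\le K(p)^p$ for every $p\ge2$. Therefore
$$\mathbf E|u^\top Z|^p\le\big(1+\epsilon^{0.9}+\tfrac12K(p)^p\big)\,e^{-1/2}p^{p/2}\le(K(p)\sqrt p)^p ,$$
and $Z\in\mathcal D(K,0)$.

*Contamination.* Take $\vartheta=s\delta$ for mean estimation and $\vartheta=\delta/s$ for regression. In both cases the inlier law is
$$G_v=(1-\omega)H_v^{(s)}+\omega G_v',$$
where $G'_v$ is the part generated by $U_v$. We choose $N_*$ so that $G'_v\le100N_*$.

- For mean estimation, let $N_*=\mathcal N(0,\rho^2I)$, with the dummy label. The shifted uniform distribution lies in $[-3\rho,3\rho]$, so $G_v'\le66N_*$.
- For regression, let $N_*=\mathcal N(0,\rho^2I)\otimes\mathcal N(0,2)$. On the support of $U_v$ we have $|\theta^\top x|\le2\rho\vartheta\le1$. Since $\mathcal N(t,1)\le\sqrt2\,e^{t^2/2}\,\mathcal N(0,2)$ as measures, $G'_v\le6\sqrt{2e}\,N_*$.

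It follows that $P_v\ge(1-\epsilon/2)^2H_v^{(s)}+\omega G_v'\ge(1-\epsilon)G_v$. ∎

In both cases, the law of $Z$ is at least $\frac12\mathcal N(0,s^2I)$. This gives the density claim made after Theorem 1.4.

### 3.4 Putting the Pieces Together

The last step is the pairwise-correlation argument of [FGRVX17, DKS17].

*Proof of Theorem 1.4.* By Hoeffding's inequality for random sign vectors, there is a set $\mathcal U$ of $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value.

Let $D_v=A_v-A_0$, viewed as a function in $L^2(\gamma_d\otimes\mathcal Y)$. By Fact 2.1(3) and Lemma 3.2,
$$\langle D_u,D_v\rangle=\sum_{j>m}a_j\,(u^\top v)^j .$$
The assumption on $d$ gives $T^2\le d^{1/8}/L^2$. With $\tau=d^{-m/16}$, we obtain
$$\|D_v\|_2^2\le10\,e^{d^{1/8}},\qquad|\langle D_u,D_v\rangle|\le10\sum_{j>m}\big(d^{-1/8}/L^2\big)^j\le\tau^2/2\quad\text{for distinct }u,v\in\mathcal U .$$

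Fix $q$ with $|q|\le1$, and suppose that $J$ vectors $v\in\mathcal U$ satisfy $|\langle q,D_v\rangle|>\tau$. Sum these $D_v$ with the appropriate signs and apply Cauchy–Schwarz:
$$J^2\tau^2\le10Je^{d^{1/8}}+J^2\tau^2/2 .$$
Since $m\le d^{1/48}$, this gives $J\le20e^{d^{1/8}}d^{m/8}\le e^{\sqrt d/20}$.

Let $P_0=(1-\beta)A_0^{(s)}+\beta N_*$. Then
$$\mathbf E_{P_v}q-\mathbf E_{P_0}q=(1-\beta)\,\langle q(s\,\cdot,\cdot),D_v\rangle .$$
So for a query of tolerance at least $\tau$, the answer $\mathbf E_{P_0}q$ is valid for all but $e^{\sqrt d/20}$ of the instances $P_v$.

Suppose that the algorithm makes at most $e^{\sqrt d/10}$ queries, all of tolerance at least $\tau$. Let the oracle return $\mathbf E_{P_0}q$ whenever this is valid. For each random seed, the algorithm then has the same output on all but $e^{0.15\sqrt d}$ instances.

The parameters $\vartheta v$, for $v\in\mathcal U$, are at pairwise distance at least $\vartheta>\delta/2$. The common output is therefore within $\delta/4=\epsilon\rho/20000$ of at most one of them. Averaged over $\mathcal U$, the success probability is at most $(e^{0.15\sqrt d}+1)/|\mathcal U|<2/3$. Finally, $\vartheta\le\sqrt\epsilon$, so all these instances satisfy the promise on $\|\theta\|$. ∎

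## 4 A Matching Algorithm in Almost-Linear Time

In this section and the appendix, $K(4)\le\kappa$ and $\|\theta\|\le\kappa\sqrt\epsilon$, and constants may depend on $\kappa$. Both upper bounds follow from one statement.

**Proposition 4.1.** *In either problem, suppose that $X$ is $(\epsilon,r,k)$-good for known $r\le\epsilon^{-2/3}$ and $k\le L^2+1$. Then error $O(\epsilon r)$ is attainable in each of the following ways:*

- *with probability $0.9$, from $n=(d/\epsilon^2)\,\mathrm{polylog}(d/\epsilon)$ samples, in time $(nd+2^{O(k)}/\epsilon^2)\,\mathrm{polylog}(d/\epsilon)$;*
- *with $2^{O(k)}\mathrm{poly}(d/\epsilon)$ statistical queries of tolerance $\mathrm{poly}(\epsilon/d)$.*

Stage 1 estimates $\theta$ outside a subspace of dimension at most $k$. Stage 2 searches within that subspace.

### 4.1 Stage 1: Multi-Directional Filtering

Let $\psi=1$ for mean estimation and $\psi=\sqrt{\pi/2}\,\mathrm{sign}(y)$ for regression. The inliers satisfy
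$$\|\mathbf E\,\psi X-\theta\|\lesssim\epsilon r.\tag{5}$$
For mean estimation the left side is zero. For regression, $\mathbf E[\psi\mid X]=\Lambda(\theta^\top X)$, where $\Lambda(t)=\int_0^te^{-z^2/2}dz$ satisfies $|\Lambda(t)-t|\le|t|^3/6$. By Hölder's inequality, the left side of (5) is at most
$$\min(\eta,\epsilon r^2)\,\|\theta\|+(2\kappa)^4\|\theta\|^3/6\lesssim\epsilon r .$$

It thus suffices to estimate $\mathbf E\,\psi X$. After truncation (Lemma 2.4(3)) and a constant-factor increase of $r$, we may work in the following setting.

**Setting 4.2.** We have $P=(1-\epsilon')G+\epsilon'B$ with $\epsilon'\le2\epsilon$. Under $G$, the vector $x$ is $(\epsilon,r,k)$-good, with $k\le d$. Every point in the support of $P$ has $\|x\|^2\le dr^2$. We write $\zeta=\epsilon r^2$, and $M_w=\mathbf E_P[w\,xx^\top]$ for weights $w(x)\in[0,1]$.

Call $w$ *safe* if
$$(1-\epsilon')\,\mathbf E_G(1-w)\le(\epsilon'/k)\,\mathbf E_B(1-w).$$
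The initial weights $w\equiv1$ are safe. Safe weights have $\mathbf E_G(1-w)\le3\epsilon/k$, so Lemma 2.4(2) gives
$$\mathbf E_G[(1-w)xx^\top]\preceq4\zeta I,\qquad(1-7\zeta)I\preceq(1-\epsilon')\,\mathbf E_G[w\,xx^\top]\preceq(1+\zeta)I.\tag{6}$$

**Lemma 4.3 (Certificate).** *If $w$ is safe and $v^\top M_wv\le1+O(\zeta)$ for all unit $v\in V^\perp$, then $\|\Pi_{V^\perp}(\mathbf E_P[w\psi x]-\mathbf E_G[\psi x])\|\lesssim\epsilon r$.*

*Proof.* For such $v$, (6) gives $\epsilon'\mathbf E_B[w(v^\top x)^2]\lesssim\zeta$. The error along $v$ is
$$\epsilon'\,\mathbf E_B[w\psi\,v^\top x]-(1-\epsilon')\,\mathbf E_G[(1-w)\psi\,v^\top x]-\epsilon'\,\mathbf E_G[\psi\,v^\top x].$$
By Cauchy–Schwarz, the first two terms are $O(\sqrt{\epsilon\zeta})$ and the third is $O(\epsilon\sqrt{1+\zeta})$. All three are $O(\epsilon r)$. ∎

**Lemma 4.4 (Filter).** *Let $w$ be safe and $W\in\mathcal W_k$. Let $s(x)$ satisfy $\frac12x^\top Wx\le s(x)\le x^\top Wx$, and put $\tau(x)=(s(x)-r^2)_+$. Repeat the step*
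$$w\leftarrow w\cdot\big(1-\tau/(dr^2)\big),$$
*taking a step only when $\mathbf E_P[w\tau]\ge2\zeta$ and stopping only when $\mathbf E_P[w\tau]\le3\zeta$. The final weights are safe and satisfy $\mathrm{tr}(WM_w)\le1+11\zeta$. Over any sequence of calls, at most $2d$ steps are taken.*

*Proof.* By Lemma 2.4(1), a step removes inlier mass at most $\zeta/(kdr^2)=\epsilon/(kd)$. It removes total mass at least $2\epsilon/d$, and hence outlier mass at least $\epsilon/d$. This preserves safety and bounds the number of steps.

At the end,
$$\epsilon'\,\mathbf E_B[w\,x^\top Wx]\le2\big(\epsilon'r^2+\mathbf E_P[w\tau]\big)\le10\zeta .$$
Adding the inlier contribution from (6) completes the proof. ∎

> **Algorithm 1 (Basic Filter).** Start with $w\equiv1$ and repeat:
> 1. Compute a symmetric $\hat M$ with $\|\hat M-M_w\|_{\rm op}\le\zeta$. Let $V$ be the span of its top $k$ eigenvectors, and set $W=\Pi_V/k$.
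> 2. If $\mathrm{tr}(W\hat M)\le1+12\zeta$, return $(w,V)$.
> 3. Otherwise apply Lemma 4.4 with $s(x)=x^\top Wx$.

If line 3 is reached, then $\mathrm{tr}(WM_w)>1+11\zeta$, so at least one step is taken. There are thus at most $2d+1$ rounds. On return, $v^\top M_wv\le1+13\zeta$ for all unit $v\in V^\perp$, so Lemma 4.3 applies.

For almost-linear time, we first reduce the dimension using the next lemma. Its proof, in Appendix A.2, adapts [DKPP23, Section 3].

**Lemma 4.5 (Fast Filter).** *In Setting 4.2, let $P$ be uniform on $n$ points. In time $ndk\,\mathrm{polylog}(nd/\epsilon)$ and with probability $0.99$, one can find safe weights $w$ and a subspace $U$ of dimension $O(k\log^2(d/\epsilon))$ such that $v^\top M_wv\le1+O(\zeta)$ for all unit $v\in U^\perp$.*

### 4.2 Stage 2: The Remaining Directions

This stage uses symmetry and fourth moments, but not goodness.

**Lemma 4.6.** *Let $\dim V\le k$, and let $b_0\in V^\perp$ satisfy $e_0:=\|b_0-\Pi_{V^\perp}\theta\|\le\epsilon^{1/4}$. Then $\theta$ can be estimated to error $O(\epsilon+e_0)$ in $O(L)$ rounds. Each round estimates the expectations under $P$ of $2^{O(k)}$ functions, each bounded by $O(1)$, to accuracy $\epsilon$.*

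*Proof.* Let $D=40\kappa^2$, and let $\mathrm{cl}$ denote clipping to $[-D,D]$. For $b\in\mathbb R^d$ and a unit vector $v$, define
$$\chi_{b,v}=\begin{cases}\mathrm{cl}(v^\top(x-b))&\text{for mean estimation,}\\ \sqrt{\pi/2}\ \mathrm{sign}(y-b^\top x)\,\mathrm{cl}(v^\top x)&\text{for regression.}\end{cases}$$
We claim that if $\Delta=\theta-b$ has $\|\Delta\|\le1/D$, then the inliers satisfy
$$|\mathbf E\chi_{b,v}-v^\top\Delta|\le\|\Delta\|/8.\tag{7}$$

For mean estimation, the function $t\mapsto\mathbf E\,\mathrm{cl}(v^\top Z+t)$ vanishes at $0$ by symmetry. By Chebyshev's inequality, its slope lies in $[7/8,1]$ for $|t|\le1$.

For regression, $\mathbf E\chi_{b,v}=\mathbf E\,\Lambda(\Delta^\top X)\,\mathrm{cl}(v^\top X)$. Replacing $\Lambda$ by the identity changes this by at most $(2\kappa)^4\|\Delta\|^3/6$. Removing the clipping then changes it by at most $(2\kappa)^4\|\Delta\|/D^2$, because $|z-\mathrm{cl}(z)|\le|z|^3/D^2$. What remains is within $\eta\|\Delta\|$ of $v^\top\Delta$. This proves (7).

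Construct a $1/2$-net of the unit sphere of $V$, with size and construction time $2^{O(k)}$. Start from $b=b_0$. In each round, obtain estimates $\hat\chi_v$ of $\mathbf E_P\chi_{b,v}$ for all $v$ in the net. Choose the $v$ with the largest estimate and set $b\leftarrow b+\hat\chi_vv$.

Write $a=\|\Pi_V\Delta\|$ and $E_0=e_0/8+4D\epsilon$. The outliers change each expectation by at most $3D\epsilon$. By (7), every estimate is then within $E=a/8+E_0$ of $v^\top\Delta$. Some net point has $v^\top\Delta\ge7a/8$, so the chosen one has $v^\top\Delta\ge7a/8-2E$. The new value $a'$ satisfies
$$a'^2\le a^2-(v^\top\Delta)^2+E^2 .$$
If $E\le a/5$, this gives $a'\le0.91a$. Otherwise $a<40E_0/3$, and $a'\le a+E\le16E_0$.

Initially $a\le\kappa\sqrt\epsilon$, so $\|\Delta\|\le1/D$ holds throughout. After $O(L)$ rounds, $a\le16E_0$. ∎

Taking $V=\mathbb R^d$ gives error $O(\epsilon)$ from $\tilde O(d/\epsilon^2)$ samples in exponential time. Every class contains the standard Gaussian, for which error $\Omega(\epsilon)$ is unavoidable [CGR18, Gao20]. This justifies the middle column of the table.

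### 4.3 Proofs of the Remaining Results

*Proof of Proposition 4.1.* If $d\le k$, use Lemma 4.6 alone. Assume now that $d>k$.

For the SQ algorithm, truncate $x$ and run Algorithm 1 on the population. This takes $\mathrm{poly}(d)$ queries of tolerance $\mathrm{poly}(\epsilon/d)$. Estimate $b_0=\Pi_{V^\perp}\mathbf E_P[w\psi x]$ to accuracy $\epsilon$. By (5) and Lemmas 2.4(3) and 4.3, we get $e_0\lesssim\epsilon r\le\epsilon^{1/3}$. Now apply Lemma 4.6 to the original distribution.

For the algorithm with samples, draw and truncate a sample. By Lemma A.1, its empirical distribution satisfies Setting 4.2 with $4r$ in place of $r$, and its inlier average of $\psi x$ is within $O(\epsilon r)$ of $\theta$. Then proceed as follows.

1. Apply Lemmas 4.5 and 4.3 to estimate $\Pi_{U^\perp}\theta$.
2. If $\dim U\le k$, set $V=U$. Otherwise project the sample onto $U$, truncate again in that dimension, and run Algorithm 1. This gives $V\subseteq U$ of dimension $k$ and an estimate of $\Pi_{U\cap V^\perp}\theta$. It takes $n\cdot\mathrm{poly}(\dim U)$ time after the projection.
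3. Let $b_0$ be the sum of these estimates, so that $e_0\lesssim\epsilon r$. Apply Lemma 4.6, using $O((k+\log L)/\epsilon^2)$ fresh samples in each round. These suffice by Hoeffding's inequality and a union bound.

The total sample size, time and failure probability are as claimed. ∎

To verify goodness we use the following observation. Suppose that $p\ge2$, that $k\le2^p$, and that $(\mathbf E\|\Pi X\|^p)^{1/p}\le A\sqrt k$. Then every $r\ge2A\epsilon^{-1/p}$ satisfies
$$\mathbf E(\|\Pi X\|^2-kr^2)_+\le\frac{\mathbf E\|\Pi X\|^p}{(r\sqrt k)^{p-2}}\le kr^2(A/r)^p\le\epsilon r^2.\tag{8}$$

*Proof of Theorem 1.5.* Since $K$ is nondecreasing and $\epsilon^{-1/L}=e$, some $p\in[2,L]$ has $K(p)\epsilon^{-1/p}\le3\rho_K$. Take $k=\lceil c'p\rceil\le p$, where $c'$ is a small enough multiple of $c$ that the factor $2^{O(k)}$ in Proposition 4.1 is $O(\epsilon^{-c})$.

Let $\Pi$ have rank at most $k$. The unit sphere of its range has a $1/2$-net with at most $5^k$ points, and $\|\Pi Z\|\le2\max_v|v^\top Z|$ over this net. Hence
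$$(\mathbf E\|\Pi X\|^p)^{1/p}\le2\cdot5^{k/p}K(p)\sqrt p+\|\theta\|\le11K(p)\sqrt{k/c'} .$$
Also $\|\mathbf EXX^\top-I\|_{\rm op}\le\eta+\kappa^2\epsilon$. By (8), $X$ is $(\epsilon,r,k)$-good for some $r=O_{\kappa,c}(\rho)$. Since $\rho\le\max(\kappa\epsilon^{-1/4},\epsilon^{-1/2})$, we have $r\le\epsilon^{-2/3}$, and Proposition 4.1 applies. ∎

*Proof of Corollary 1.6.* The upper bound is Theorem 1.5 with $\kappa=K(4)$.

For the lower bound, $\rho_K\le K(p)\epsilon^{-1/p}$ for every fixed $p$. Thus $\rho=\epsilon^{-o(1)}$, and $m\to\infty$ as $\epsilon\to0$. Given an efficient algorithm with exponent $a$, take any $\epsilon$ small enough that $m/16>a$, and then take $d$ sufficiently large. By Theorem 1.4, its error exceeds $\epsilon\rho/20000$.

Finally, $\min(K(p),\epsilon^{-1/p})\le\rho_K\le\sup K$ for every $p$. So $\rho_K\to\sup K$ as $\epsilon\to0$, which gives the last assertion. ∎

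*Proof of Corollary 1.7.* Take $p=L$ and $k=\lceil L^2\rceil\le2^p$. Projections of $Z$ are isotropic and log-concave. By Fact 2.6, $Z$ has a tail profile with $K(4)=O(1)$, and (8) holds with $A=O(1)$. Apply Proposition 4.1 with $r=O(1)$. ∎

## 5 Discussion

Within the classes of Corollary 1.6, efficient SQ algorithms can extend the $O(\epsilon)$ guarantee of [DKPP23] exactly to subgaussian tails and covariance error $O(\epsilon)$. Beyond that point, multi-directional filtering still gives the best error available to them.

Our lower bound applies to SQ algorithms, and we do not know how to derive it from a standard hardness assumption. We have not tried to optimize its exponent or its constants. We also leave open whether the additive term $e^{O(L^2)}$ in Corollary 1.7 can be made polynomial in $1/\epsilon$.

## References

- [ABCS26] D. Adil, J. Błasiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042.
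- [Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.
- [CGR18] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.
- [DGKPX26] I. Diakonikolas, C. Gao, D. Kane, A. Pensia, D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
- [DHL19] Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS 2019.
- [DK23] I. Diakonikolas, D. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.
- [DKKLMS18] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robustly learning a Gaussian: getting optimal error, efficiently. SODA 2018.
- [DKKPP22] I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia, T. Pittas. Robust sparse mean estimation via sum of squares. COLT 2022.
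- [DKP20] I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS 2020.
- [DKP26] I. Diakonikolas, D. Kane, T. Pittas. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.
- [DKPP22] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. ICML 2022.
- [DKPP23] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. NeurIPS 2023; arXiv:2312.01547.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [DKS19] I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA 2019.
- [FGRVX17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.
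- [Gao20] C. Gao. Robust regression via multivariate regression depth. *Bernoulli*, 2020.
- [GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- [HKZ12] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
- [Hub64] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
- [JLT20] A. Jambulapati, J. Li, K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. NeurIPS 2020.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- [NST23] G. Novikov, D. Steurer, S. Tiegel. Robust mean estimation without moments for symmetric distributions. arXiv:2302.10844.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
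- [Pao06] G. Paouris. Concentration of mass on convex bodies. *Geom. Funct. Anal.*, 2006.
- [PJL20] A. Pensia, V. Jog, P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv preprint, 2020.
- [Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- [VPHK26] K. Verchand, A. Pensia, S. Haque, R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

## Appendix A: Omitted Proofs from Section 4

### A.1 Sample Complexity of the Goodness Condition

**Lemma A.1.** *Under the assumptions of Proposition 4.1, let $k\le d$. Draw $n\ge Cdk^2(k+\log 2d)/\epsilon^2$ samples from $P$, for a large constant $C$, and truncate them as in Lemma 2.4(3). With probability $0.95$, the following all hold:*

- *at most $2\epsilon n$ samples are outliers;*
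- *the empirical distribution of the truncated inliers is $(\epsilon,4r,k)$-good;*
- *their average of $\psi x$ is within $O(\epsilon r)$ of $\theta$.*

*Proof.* The first claim is a Chernoff bound. Condition on which samples are inliers, and let $\hat{\mathbf E}$ denote the average over them. Put $r'=2r$. The truncated inlier $\tilde X$ is $(\epsilon,r',k)$-good, with $\|\tilde X\|^2\le dr'^2$ and $\mathbf E\tilde X\tilde X^\top\preceq2I$.

The matrix Bernstein inequality [Tro15] gives, with probability $0.99$,
$$\|(\hat{\mathbf E}-\mathbf E)\tilde X\tilde X^\top\|_{\rm op}\le O\Big(\sqrt{\frac{dr'^2\log2d}n}+\frac{dr'^2\log2d}n\Big)\le\frac{\epsilon r'^2}k .$$
This proves condition (a). It also shows that $|(\hat{\mathbf E}-\mathbf E)\|\Pi\tilde X\|^2|\le\epsilon r'^2$ for all $\Pi$ of rank at most $k$.

The sets $\{x:\|Ux\|^2>t\}$, for $U\in\mathbb R^{k\times d}$ and $t\in\mathbb R$, are defined by one quadratic inequality in $dk+1$ parameters. Their VC dimension is therefore $O(dk)$ [GJ95]. Integrating the VC inequality over $t\in[0,kr'^2]$ gives, with probability $0.99$ and for all such $\Pi$,
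$$\big|(\hat{\mathbf E}-\mathbf E)\min(\|\Pi\tilde X\|^2,kr'^2)\big|\le O\big(kr'^2\sqrt{dk/n}\big)\le\epsilon r'^2 .$$
Since $(z-t)_+=z-\min(z,t)$, we obtain $\hat{\mathbf E}(\|\Pi\tilde X\|^2-kr'^2)_+\le3\epsilon r'^2$. This proves condition (b).

Finally, $\mathbf E\|(\hat{\mathbf E}-\mathbf E)\psi\tilde X\|^2\lesssim d/n$. Markov's inequality, (5) and Lemma 2.4(3) give the last claim. ∎

### A.2 Proof of Lemma 4.5

We follow the dichotomy of [DKPP23]. If one direction dominates the spectrum, we set it aside. Otherwise we filter along many directions at once.

Start with $w\equiv1$ and $U=\{0\}$. Let $q=\lceil\ln 2d\rceil$, and define
$$\mathbf B=\Pi_{U^\perp}\big(M_w-(1-7\zeta)I\big)\Pi_{U^\perp},\qquad\Phi=\mathrm{tr}\,\mathbf B^{2q}.$$
By (6), $\mathbf B\succeq0$ as long as $w$ is safe.

In each round, power iteration and a Johnson–Lindenstrauss sketch of $\mathbf B^q$ provide the following, using $\mathrm{polylog}(nd/\epsilon)$ products with $\mathbf B$:

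- a unit vector $u\in U^\perp$ with $\lambda:=u^\top\mathbf Bu\ge(1-\frac1{4q})\|\mathbf B\|_{\rm op}$;
- an estimate $\hat\Phi\in[\Phi/2,2\Phi]$;
- scores $s(x)\in[\frac12x^\top Wx,\ x^\top Wx]$ for all $n$ points, where $W=\mathbf B^{2q}/\Phi$.

We choose the failure probabilities so that these guarantees hold in all rounds with probability $0.99$. If $\mathbf B=0$ or $\lambda\le144\zeta$, we stop. In that case $\|\mathbf B\|_{\rm op}\le192\zeta$, as required. Otherwise there are two cases.

**Case 1: $\lambda^{2q}\ge\hat\Phi/(4k)$.** Add $u$ to $U$. By Fact 2.5(2), the new potential is at most $\Phi-\lambda^{2q}\le(1-\frac1{8k})\Phi$.

**Case 2: $\lambda^{2q}<\hat\Phi/(4k)$.** Then $\|W\|_{\rm op}\le2\lambda^{2q}/\Phi\le1/k$, so $W\in\mathcal W_k$. Apply Lemma 4.4, finding the number of steps by binary search. The new matrix satisfies $0\preceq\mathbf B'\preceq\mathbf B$ and $\mathrm{tr}(W\mathbf B')\le18\zeta\le\|\mathbf B\|_{\rm op}/8$. By Fact 2.5(1),
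$$\mathrm{tr}\,\mathbf B'^{\,2q+1}\le\Phi\,\mathrm{tr}(W\mathbf B')\le\tfrac18\,\Phi^{(2q+1)/(2q)} .$$
Hölder's inequality now gives
$$\mathrm{tr}\,\mathbf B'^{\,2q}\le d^{1/(2q+1)}\big(\mathrm{tr}\,\mathbf B'^{\,2q+1}\big)^{2q/(2q+1)}\le\tfrac{\sqrt e}4\,\Phi\le\Phi/2 .$$

Initially $\Phi\le d(8dr^2)^{2q}$, and $\Phi\ge\zeta^{2q}$ in every round that does not stop. There are therefore $O(k\log^2(d/\epsilon))$ rounds. Each adds at most one dimension to $U$. We keep the data projected onto $U^\perp$, at a cost of $O(nd)$ per added direction, and project each random starting vector onto $U^\perp$. Since $\dim U\le n$ in our application, each round takes $nd\,\mathrm{polylog}(nd/\epsilon)$ time. ∎
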